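\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ind}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\ave}{ave}

\begin{document}

\title{A Sequential Learning Procedure for Bounded-Risk Regression with an Unknown Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations are needed to estimate the $p$ slopes of a linear model with risk at most $b\le1$ when the error distribution is unknown. The covariates are i.i.d.\ and independent of the errors. Their law is unknown, apart from one constant that bounds the sub-Gaussian norms and the densities of their one-dimensional projections. We construct a sequential procedure whose risk is at most $b$ for every $p$ and every error sequence. If the errors are i.i.d.\ from any distribution $F$, with Fisher information $I(F)$, and $p$ is fixed, its sample size satisfies $b\,\E N/p\to1/I(F)$ as $b\to0$, which is optimal. If $F$ has finite Fisher information and a moment of some positive order, then $\E N$ is asymptotically at most the optimal fixed sample size for known $F$, in whatever way $p/b\to\infty$. This includes sample sizes proportional to $p$, and requires neither log-concave errors nor normal covariates. In that regime we also prove that there is a sharp sample size threshold and that the procedure stops at it. No such risk bound is possible with fixed covariates or with a discrete covariate. The construction is theoretical, and its high-dimensional branch does not run in polynomial time.
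\end{abstract}

\section{Introduction}\label{S1}

Anyone who collects data for a regression analysis must decide when to stop. The sample size needed for a given accuracy depends on the distribution of the errors, and that distribution is rarely known beforehand.

Sequential estimation lets the data make the decision. Stein (1945) did so for a normal mean with unknown variance, using two stages. Chow and Robbins (1965) showed that sampling one observation at a time is asymptotically efficient: the expected sample size is equivalent to the optimal fixed sample size for known variance. Mukhopadhyay (1974) treated point estimation of regression parameters, and Hall (1983) and Hu and Zhuang (2022) reduced the number of sampling operations. Hu, Zhuang and Zhao (2023), our starting point, applied these ideas to a linear model with $p$ coefficients and $N(0,\sigma^2)$ errors. For fixed $p$ and a small target $b$, their procedure has risk $b+o(b)$ and expected sample size $p\sigma^2/b+O(1)$.

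Three questions remain. Can the risk be kept below $b$ exactly, without trusting a model for the errors? Can one do so with the sample size appropriate to the true error distribution, which may be far below $p\sigma^2/b$? Can one do both when there are many covariates? Distribution-free results such as that of Chow and Martinsek (1982) are asymptotic, and the theorem of Bahadur and Savage (1956) suggests that exact guarantees are out of reach.

Without a guarantee, the second question is that of adaptive estimation, solved for fixed $p$ by Stein (1956), Stone (1975) and Bickel (1982). More recently, Feng, Kao, Xu and Samworth (2024) learn the best convex loss from the data, and Compton and Schramm (2026) study algorithms for adaptive regression with symmetric log-concave errors. When the sample size is proportional to $p$, this classical theory no longer applies. Estimators are inconsistent, the residuals do not approximate the errors, and the Fisher information does not determine the risk (El Karoui et al., 2013; Donoho and Montanari, 2016). In that regime, Bean et al.\ (2013) found the best convex loss for a known log-concave error density, and Barbier et al.\ (2019) found the Bayes risk for a known noise law and a design with independent entries. The closest adaptive result that we know is due to Bellec and Koriyama (2025). For normal covariates, they match the best member of a finite or one-parameter family of convex M-estimators.

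In this paper, one procedure answers all three questions, for random covariates that satisfy condition (A) below. Its risk bound holds for every error sequence independent of the covariates. Its efficiency is proved for i.i.d.\ errors and is measured against all estimators that know the laws of both the errors and the covariates. For growing $p$ we assume that the error density has bounded variation and a moment of some positive order.

The high-dimensional result rests on two facts. First, suppose that some estimator which knows the error law has even a small chance of reaching loss $b$. Then, with probability tending to one, nearly the same loss is reached within a list of $e^{o(p)}$ candidates computed without that knowledge. Second, $o(p)$ further observations suffice to check the loss of every member of such a list, and the check is valid whatever the errors are.

Several tools are borrowed. The check uses the idea of Kong and Valiant (2018) of estimating a quadratic form from few observations through a polynomial approximation of the inverse covariance. The analysis of the list uses a weak Gaussian side channel, concentration of the log partition function and the Nishimori symmetry, as in Barbier et al.\ (2019). It also uses the It\^o identity underlying Venkat and Weissman (2012) and Eldan (2013), Maurey's sampling argument, and the mixture densities of universal coding (see Yang and Barron, 1999).

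Section \ref{S2} gives the procedure and the theorems, and Section \ref{S3} illustrates them. The proofs are in Section \ref{S4}. Section \ref{S5} discusses limitations.

\section{Sequential Point Estimation with an Unknown Error Distribution}\label{S2}

Consider the linear model
\begin{equation}\label{model}
Y_i=\beta_0+X_i'\beta+\varepsilon_i,\qquad i=1,2,\dots,
\end{equation}
where the $X_i\in\R^p$ are i.i.d.\ with unknown law, mean $\mu$ and covariance $\Sigma$. The sequence $(\varepsilon_i)$ is independent of $(X_i)$. We assume:
\begin{itemize}
\item[(A)] For a known $K\ge1$ and every unit vector $v$, $\E\exp\{(v'(X_1-\mu))^2/K^2\}\le2$, and $v'X_1$ has a density bounded by $K$.
\end{itemize}
The eigenvalues of $\Sigma$ then lie in $[1/(12K^2),K^2]$. The loss of an estimate $c$ of $\beta$ is
\[
\ell(c)=(c-\beta)'\Sigma(c-\beta).
\]
This is the population version, for the slopes, of the design-weighted loss that has risk $p\sigma^2/n$ in the normal theory. We fix a target $0<b\le1$. Procedures may be randomized.

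When the errors are i.i.d.\ with distribution $F$, an \emph{oracle} estimator is one that may depend on $F$ and on the law of $X_1$. We define two optimal sample sizes:
\begin{align*}
n^*&=\min\{n:\text{some oracle estimator from $n$ observations has }\E\ell\le b\text{ for all }\beta_0,\beta\},\\
n_\alpha&=\min\{n:\text{some such estimator has }\PP(\ell\le b)\ge\alpha\text{ for all }\beta_0,\beta\}.
\end{align*}
Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. By Huber (1964, Theorem 3), every $F$ satisfies
\begin{equation}\label{huber}
1/I(F)=\inf\Big\{\int\psi^2dF:\ \psi\in C_c^\infty(\R),\ \int\psi'dF=1\Big\}.
\end{equation}

The procedure has four parts. Each step takes new observations unless we say otherwise, and $\ave$ denotes an average over the current batch. A \emph{differenced observation} is the difference of two consecutive observations $(X,Y)$ divided by $\sqrt2$; the pairs are disjoint. Its covariate $D_i$ has mean zero and covariance $\Sigma$. Its residual at a candidate $c$ is $R_i=e_i+D_i'(\beta-c)$, where $e_i$ is the differenced error. For a batch of differenced observations and $\psi_H(x)=H\tanh(x/H)$, put
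\begin{equation}\label{ga}
g(c)=\ave D_i\psi_H(R_i),\qquad \hat a(c)=\ave\psi_H'(R_i),\qquad\hat\Sigma=\ave D_iD_i'.
\end{equation}

\paragraph{The check $\mathcal T(r,\eta,L,s)$.}
Here $0<r\le1$, $0<\eta\le1/4$, $L\ge6$ and $s\ge1$. Let $A=A(K)$ and $M=M(K,\eta)$ be the large constants of Lemma \ref{Lcheck}, and set
\[
H=\frac{AL}{\eta},\qquad d=\Big\lceil\frac A\eta\Big\rceil,\qquad m=\Big\lceil\frac{\eta p}{2d+4}+\frac{ML^2(s+\sqrt{ps})}{r}\Big\rceil.
\]
Take $d+2$ batches of $m$ differenced observations. Compute $g_1,\hat a_1,g_2,\hat a_2$ from the first two batches and $\hat\Sigma_1,\dots,\hat\Sigma_d$ from the others. Let
\[
W=K^{-2}\sum_{k=0}^d\prod_{l=1}^k\big(\mathbb I-K^{-2}\hat\Sigma_l\big).
\]
A candidate $c$ \emph{passes} if
\begin{itemize}
\item[(T1)] in each of the first two batches, at least half of the residuals lie in $[-L,L]$; and
\item[(T2)] $g_1(c)'Wg_2(c)\le(1-\eta)\,r\,\hat a_1(c)\hat a_2(c)$.
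\end{itemize}
The check uses at most $\eta p+K_\eta L^2(s+\sqrt{ps})/r$ observations, where $K_\eta=(2d+4)(M+1)$.

\paragraph{The conservative rule $\mathcal S(r,s)$.}
In round $l=1,2,\dots$, take $\lceil2^lp/r\rceil$ differenced observations and let $c$ minimize $\sum_i\log\cosh R_i$. Stop and report $c$ if it passes $\mathcal T(r,1/4,6\cdot2^l,s+l)$.

\paragraph{The branch $\mathcal A$, for small targets.}
Let $j=\lfloor b^{-1/20}\rfloor$. If $j$ is below a large constant $j_0(K)$, run $\mathcal S(b/2,1)$. Otherwise let $\mathcal H_j$ be the class of $C^2$ functions with $|\psi|,|\psi'|,|\psi''|\le j$ that vanish outside some interval of length $2j$, and proceed as follows.
\begin{enumerate}
\item Obtain $c$ from $\mathcal S(jb,5\log j)$. Compute $\hat\Sigma$ from $j^{11}p$ differenced observations, raise any eigenvalue below $1/(24K^2)$ to that value, and let $V$ be the inverse.
\item Take $j^{11}$ observations, with residuals $R_i=Y_i-X_i'c$. Among the $\psi\in\mathcal H_j$ with $|\ave\psi'(R_i)-1|<1/j$, choose one for which $v=\ave\psi^2(R_i)$ is within $1/j$ of the infimum.\footnote{To make the choice measurable and translation equivariant, search a fixed countable $C^1$-dense subset of $\mathcal H_j$, translated by the first residual.} If there is none, go to Step 4.
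\item Take $n=\lceil(1+j^{-1/3})(v+2/j)p/b\rceil$ observations. If on this batch $|\ave\psi'(R_i)-1|\le2/j$ and $\ave\psi^2(R_i)\le v+1/j$, stop and report
\[
\tilde\beta=c+V\ave(X_i-\bar X)\psi(R_i).
\]
\item Otherwise run $\mathcal S(b/j,1)$.
\end{enumerate}

\paragraph{The branch $\mathcal B$, for many covariates.}
Let $h=\lceil p^{1/4}\rceil$ and $\omega(x)=\frac12(1+|x|)^{-2}$. Divide $[-h,h)$ into $2h^2$ cells of length $1/h$, and let the rest of the line be one more cell. For a vector $\pi$ of cell probabilities, let $q_\pi$ be the density that has these probabilities, is constant on each bounded cell, and is proportional to $\omega$ on the last cell. Put $Q(w)=\int\prod_{i\le n}q_\pi(w_i)\,d\pi$, where $d\pi$ is the uniform probability on the simplex. The \emph{histogram posterior} of the first $n$ observations is the law on $(c_0,c)\in\R^{p+1}$ with density proportional to
\[
Q(Y_1-c_0-X_1'c,\ \dots,\ Y_n-c_0-X_n'c).
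\]
It is almost surely well defined for $n>p$, because $Q$ is positive and bounded by a multiple of $\prod_i\omega(w_i)$.

Let $J=J(p)$ be the largest integer $J\ge6$, if there is one, with $K_{J^{-9}}\,J^{25}\le(\log p)^{1/8}$. Then $J(p)\to\infty$ as $p\to\infty$. Set
\begin{equation}\label{tuning}
\eta=J^{-9},\qquad\lambda=J^{-8},\qquad k=J^{31},\qquad s=p(\log p)^{-1/4}.
\end{equation}
Start with $n=p+2$ observations, and repeat the following round while $n\le J^2p$.
\begin{enumerate}
\item Generate $\lfloor e^{s/2}\rfloor$ independent candidates. Each is the average of the slopes of $k$ independent draws from the histogram posterior of all $n$ observations.
\item Take $\lceil p/J\rceil$ differenced observations and replace each candidate $c$ by $c+\lambda g(c)$, with $H=J$ in \eqref{ga}.
\item Apply $\mathcal T((1-\eta)b,\eta,J,s)$ to all candidates, using the same batches for all. If one passes, stop and report the first that does. Otherwise add the new observations to the sample.
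\end{enumerate}
Each round takes the same number of observations, between $2p/J$ and $4p/J$. If the loop ends without a report, run $\mathcal S(b/2,1)$.

\medskip
The procedure $\mathcal P$ runs $\mathcal B$ if $J(p)$ exists and $b\ge1/J(p)$, and runs $\mathcal A$ otherwise. It depends only on $p$, $b$ and $K$. Write $N$ for its total sample size and $\hat\beta$ for its estimate. Adding $u_0+X_i'u_1$ to each $Y_i$ shifts every candidate by $u_1$ and changes no decision. Hence the law of $(N,\hat\beta-\beta)$ does not depend on $(\beta_0,\beta)$.

\begin{theorem}\label{T1}
Under (A), for every $p$, every $b\in(0,1]$, all $\beta_0,\beta$, and every error sequence independent of the covariates,
\[
\E\big[\ell(\hat\beta)\,\ind\{N<\infty\}\big]\le b.
\]
If the errors are i.i.d., with any distribution, then $\E N<\infty$.
\end{theorem}

\begin{theorem}\label{T2}
Assume (A) and i.i.d.\ errors with an arbitrary distribution $F$. For fixed $p$,
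\[
\lim_{b\to0}b\,\E N/p=1/I(F).
\]
Moreover, for all $p$ and $b$, any oracle sequential procedure that terminates almost surely and has risk at most $b$ for all $\beta_0,\beta$ has a sample size $N'$ with $\sup_{\beta_0,\beta}\E N'\ge p/(bI(F))$.
\end{theorem}

\begin{theorem}\label{T3}
Let the errors be i.i.d.\ with a fixed distribution $F$ that has a density of bounded variation and satisfies $\E|\varepsilon_1|^\delta<\infty$ for some $\delta>0$. Let $p$, $b$ and the covariate law vary, subject to (A) with $K$ fixed.
\begin{itemize}
\item[(a)] If $p\to\infty$ and $b$ stays bounded away from zero, then $\limsup\E N/n^*\le1$. Furthermore, $\PP\{\ell(\hat\beta)\le b\}\to1$ and
\[
\E\,|N/n_\alpha-1|\to0\qquad\text{for every }\alpha\in(0,1).
\]
\item[(b)] If $b\to0$, with $p$ varying arbitrarily, then $b\,\E N/p\to1/I(F)$.
\item[(c)] If $I(F)<\infty$, then $\limsup\E N/n^*\le1$ whenever $p/b\to\infty$.
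\end{itemize}
\end{theorem}

Finite Fisher information implies bounded variation, since $\int|f'|\le I(F)^{1/2}$. Part (a) shows that all the $n_\alpha$ are asymptotically equal, so there is a sharp threshold, and $\mathcal P$ stops at it. In particular, in the setting of (a), every oracle sequential procedure satisfies
\[
\inf_{\beta_0,\beta}\PP\{N'\le(1-\gamma)\E N,\ \ell\le b\}\to0\qquad\text{for each }\gamma>0.
\]

The last theorem shows that some continuity of the covariates is necessary.

\begin{theorem}\label{T4}
Suppose that the covariates are nonrandom, or that they are i.i.d.\ and $v'X_1$ is discrete for some $v\ne0$. Take any sequential procedure that terminates with positive probability when $\beta_0=0$, $\beta=0$ and $F=N(0,1)$. Then its mean squared error $\E[\|\hat\beta-\beta\|^2\ind\{N<\infty\}]$ is unbounded as $\beta$ ranges over $\R^p$ and $F$ over the finite location mixtures of $N(0,1)$.
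\end{theorem}

\section{Illustrations}\label{S3}

Condition (A) holds for normal covariates with any mean, provided the eigenvalues of $\Sigma$ lie in a known compact subinterval of $(0,\infty)$. This covers the type of design simulated by Hu, Zhuang and Zhao (2023). It also holds, with $K$ free of $p$, for independent coordinates with uniformly bounded densities and sub-Gaussian norms (Rudelson and Vershynin, 2015), and for their images under linear maps of bounded norm and inverse norm. A dummy variable, such as the seller indicator in their sales data, falls under Theorem \ref{T4}.

Table \ref{tab} compares $\E N$ with the normal-theory sample size $p\sigma^2/b$, using Theorem \ref{T2}. For standard Cauchy errors, where $\sigma^2$ is infinite, $\E N\sim2p/b$. Theorem \ref{T3} applies to all these distributions and to their finite mixtures.

\begin{table}[h]
\centering
\caption{The limit of $\E N/(p\sigma^2/b)$ as $b\to0$}\label{tab}
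\smallskip
\begin{tabular}{cccccc}
\hline
normal&logistic&Laplace&$t_3$&uniform&exponential\\
\hline
$1$&$9/\pi^2$&$1/2$&$1/2$&$0$&$0$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{S4}

Constants $C$ depend only on $K$. Constants $C_F$ may also depend on $F$, and $C_\eta$ on $\eta$. For a candidate $c$ we write $\theta=\beta-c$, so that $\|\theta\|^2/C\le\ell(c)\le C\|\theta\|^2$. The loss is taken to be zero if a rule does not terminate. ``With the errors fixed'' means conditionally on the entire error sequence and on all earlier steps. The new covariates are then still i.i.d.

We use the following standard facts (Vershynin, 2018). Call a centered vector $\sigma$-sub-Gaussian if its unit projections have sub-Gaussian norm at most $\sigma$. An average of $m$ independent such vectors is $C\sigma/\sqrt m$-sub-Gaussian. A $\sigma$-sub-Gaussian $\xi\in\R^p$ has $\E\|\xi\|^4\le C\sigma^4p^2$. For unit vectors $u,v$ and $t\ge1$, each of
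\[
|v'\xi|\le C\sigma\sqrt t,\qquad\|\xi\|\le C\sigma\sqrt{p+t},\qquad\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\tfrac{p+t}m}+\tfrac{p+t}m\Big)
\]
holds with probability at least $1-e^{-t}$, where $m$ is the batch size. So does $|u'(\hat\Sigma-\Sigma)v|\le C\sqrt{t/m}$ when $t\le m$. In particular, $\ave|D_i'\theta|\le C\|\theta\|$ with probability at least $1-e^{-m}$, and likewise with $X_i-\mu$ in place of $D_i$.

\subsection{The check and the conservative rule}

We have $|\psi_H|\le H$, $0<\psi_H'\le1$ and $|\psi_H''|\le1/H$. Fix the errors and let $a=\ave\psi_H'(e_i)$. Taylor's formula and $\E D_i=0$ give
\begin{equation}\label{taylor}
\|\E g-a\Sigma\theta\|\le C\|\theta\|^2/H,\qquad\PP\{|\hat a-a|>C\|\theta\|/H\}\le e^{-m}.
\end{equation}
Also, $g-\E g$ is $CH/\sqrt m$-sub-Gaussian.

\begin{lemma}\label{Lcheck}
If $A$, and then $M$, are large enough, the check $\mathcal T(r,\eta,L,s)$ has the following properties for each fixed $c$.
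\begin{itemize}
\item[(i)] With the errors fixed, $\ell(c)>r$ implies $\ell(c)\,\PP(c\text{ passes})\le re^{-s}$.
\item[(ii)] If the errors are i.i.d., $\PP(|e_1|>L/2)\le1/8$ and $\ell(c)\le(1-2\eta)r$, then $c$ passes with probability at least $1-e^{-s}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the errors. First let $\|\theta\|>32KL$. By the density bound, $\PP(|R_i|\le L)\le q:=4KL/\|\theta\|\le1/8$. So (T1) has probability at most $(4q)^{m/2}$. Since $\ell(c)\le CL^2(4q)^{-2}$ and $m\ge ML^2s/r$,
\[
\ell(c)\,\PP(c\text{ passes})\le CL^22^{-m/2}\le re^{-s}.
\]

Now let $\|\theta\|\le32KL$, which covers the case in (ii). Put $\bar r=\max\{r,\ell(c)\}$ and $t=M^{1/2}s\bar r/r$. Then $\bar r\le CL^2$ and
\begin{equation}\label{tm}
L^2t/m\le M^{-1/2}\bar r,\qquad L^2\sqrt{pt}/m\le M^{-3/4}\bar r,\qquad p/m\le C_\eta.
\end{equation}
In particular $t/m\le CM^{-1/2}\le1$. The bounds below hold together outside an event of probability $C_\eta e^{-t}$, and no constant depends on $M$.

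We have $\|\hat\Sigma_l\|\le C_\eta$ for all $l$, so $\|W\|\le C_\eta$. The vectors $\gamma_i=\E g_i$ have norm at most $C\sqrt{\bar r}$ by \eqref{taylor}. Since $g_1$, $W$ and $g_2$ are independent,
\[
|g_1'Wg_2-\gamma_1'W\gamma_2|\le C_\eta\big\{L\sqrt{\bar rt/m}+L^2\sqrt{t(p+t)}/m\big\}\le C_\eta M^{-1/4}\bar r.
\]
Replacing the factors $\hat\Sigma_l$ in $W$ by $\Sigma$ one at a time gives
\[
|\gamma_1'(W-\E W)\gamma_2|\le C_\eta\bar r\sqrt{t/m}\le C_\eta M^{-1/4}\bar r.
\]
Next, $\E W=\{\mathbb I-(\mathbb I-K^{-2}\Sigma)^{d+1}\}\Sigma^{-1}$, so $\|\E W-\Sigma^{-1}\|\le C\eta/A$. Also $\|\theta\|/H\le C\eta/A$. With \eqref{taylor}, these bounds yield
\[
|g_1'Wg_2-\hat a_1\hat a_2\,\ell(c)|\le(C\eta/A+C_\eta M^{-1/4})\,\bar r\le\eta\bar r/9.
\]
Under (T1) we have $\hat a_1,\hat a_2\ge1/3$, so $g_1'Wg_2/(\hat a_1\hat a_2)$ is within $\eta\bar r$ of $\ell(c)$. Then (T2) fails if $\ell(c)>r$, and holds if $\ell(c)\le(1-2\eta)r$.

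For large $M$ we have $\bar r\,C_\eta e^{-t}\le re^{-s}/2$, which proves (i). In case (ii), $\PP(|R_i|>L)\le1/8+4/L^2<1/4$. By Hoeffding's inequality, (T1) fails with probability at most $2e^{-m/8}\le e^{-s}/2$. This proves (ii).
\end{proof}

\begin{lemma}\label{Lsafe}
With the errors fixed, the output of $\mathcal S(r,s)$ satisfies $\E[\ell\,\ind\{\ell>r\}]\le re^{-s}$. For i.i.d.\ errors, its expected sample size is at most $C_Fsp/r$.
\end{lemma}

\begin{proof}
The first claim follows by summing Lemma \ref{Lcheck}(i) over the rounds.

For the second, let $\rho=\log\cosh$, and let $G(u)=\ave\{\rho(e_i-D_i'u)-\rho(e_i)\}$ for a batch of size $m\ge p$. We have $\rho''(x+y)\ge\rho''(x)e^{-2|y|}$ and $\E D_1=0$. Hence, for $u'\Sigma u\le1$,
\[
\E G(u)\ge\tfrac12\,\E\rho''(e_1)\ \E\big[(D_1'u)^2e^{-2|D_1'u|}\big]\ge u'\Sigma u/C_F.
\]
The last step uses Jensen's inequality in the form $\E[Z^2e^{-2|Z|}]\ge\E Z^2\exp(-2\E|Z|^3/\E Z^2)$. As $\rho$ is $1$-Lipschitz, symmetrization and contraction give $\E\sup|G-\E G|\le4\sqrt{rp/m}$, the supremum being over $u'\Sigma u=r/2$. Since $G$ is convex and $G(0)=0$, the estimate satisfies
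\begin{equation}\label{crude}
\PP\{\ell(c)>r/2\}\le C_F\sqrt{p/(mr)}.
\end{equation}
By \eqref{crude} and Lemma \ref{Lcheck}(ii), each round with $l\ge C_F$ fails with probability at most $1/16$. The rounds are independent, and round $l$ takes at most $C8^lsp/r$ observations. Summation completes the proof.
\end{proof}

\subsection{The risk bound and small targets}

\begin{lemma}\label{LA}
With the errors fixed, $\mathcal A$ has risk at most $b$. For i.i.d.\ errors and $\gamma>0$, its sample size satisfies
\[
\E\big[N-(1/I(F)+\gamma)p/b\big]^+=o(p/b)\qquad(b\to0),
\]
uniformly in $p$ and in the covariate law.
\end{lemma}

\begin{proof}
For $j<j_0$ the risk bound follows from Lemma \ref{Lsafe}. Let $j\ge j_0$, fix the errors, and condition on Steps 1 and 2. Put $U_i=X_i-\mu$ and, in this proof only, $e_i=\beta_0+\mu'\theta+\varepsilon_i$. Then $R_i=e_i+U_i'\theta$, and $\tilde\beta-\beta=V(\xi+\zeta)-\theta$, where
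\[
\xi=\ave(U_i-\bar U)\psi(e_i),\qquad\zeta=\ave(U_i-\bar U)\{\psi(R_i)-\psi(e_i)\}.
\]
The vector $\xi$ is centered, with covariance at most $n^{-1}\{\ave\psi^2(e_i)\}\Sigma$. Let $a=\ave\psi'(e_i)$ and $\zeta_0=\E\ave U_i\{\psi(R_i)-\psi(e_i)\}$. The bounds on $\psi$ and its derivatives give
\begin{equation}\label{zeta}
\begin{gathered}
\|\zeta_0\|\le Cj\|\theta\|,\qquad\|\zeta_0-a\Sigma\theta\|\le Cj\|\theta\|^2,\\
\E\|\zeta-\zeta_0\|^2\le Cj^2\|\theta\|^2p/n,\qquad\E\|\xi+\zeta-\zeta_0\|^4\le C(j^2p/n)^2.
\end{gathered}
\end{equation}
Since $p/n\le jb$ and $\|V\|\le C$, we always have
\begin{equation}\label{always}
\{\E\,\ell(\tilde\beta)^2\}^{1/2}\le Cj^2\{\ell(c)+jb\}.
\end{equation}
By \eqref{always} and Lemma \ref{Lsafe}, reporting $\tilde\beta$ when $\ell(c)>jb$ contributes at most $Cb/j^2$ to the risk. The event $\|V-\Sigma^{-1}\|>1/j$ has probability at most $e^{-j}$ and contributes at most a further $Cj^3e^{-j}b$. Step 4 contributes at most $2b/j$.

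It remains to consider $\ell(c)\le jb$ and $\|V-\Sigma^{-1}\|\le1/j$. Let $\Omega=\{\ave|U_i'\theta|\le C\|\theta\|\}$, so that $\PP(\Omega^c)\le e^{-n}$. On $\Omega$, replacing $R_i$ by $e_i$ changes the averages of $\psi'$ and $\psi^2$ by at most $Cj^2\sqrt{jb}\le j^{-2}$. Consider the nonrandom conditions
\begin{equation}\label{econd}
|a-1|\le3/j,\qquad\ave\psi^2(e_i)\le v+2/j.
\end{equation}
If \eqref{econd} fails, then $\tilde\beta$ is reported only on $\Omega^c$. By \eqref{always} this contributes at most $Cj^3be^{-n/2}$, where $n\ge j^{19}$. If \eqref{econd} holds, then \eqref{zeta} gives $\E\|V\zeta-\theta\|^2\le Cb/j$. Minkowski's inequality yields
\[
\{\E\,\ell(\tilde\beta)\}^{1/2}\le(1+C/j)\{(v+2/j)p/n\}^{1/2}+C(b/j)^{1/2},
\]
and so $\E\,\ell(\tilde\beta)\le(1-j^{-1/3}/2)b$. The total risk is at most $(1-j^{-1/3}/2+C/j)b\le b$.

Now let the errors be i.i.d. Outside an event of probability $Cj^{-5}$, three things hold: $\ell(c)\le jb$; $\Omega$ holds for the batches of Steps 2 and 3; and the empirical distribution function of the $\varepsilon_i$ in each of these batches is uniformly within $j^{-5}$ of $F$. The last statement follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

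For $\psi\in\mathcal H_j$, both $\psi'$ and $\psi^2$ have total variation at most $4j^3$. Their batch averages at the residuals are therefore within $5/j^2$ of their integrals under $F$ shifted by $\beta_0+\mu'\theta$, simultaneously for all $\psi\in\mathcal H_j$. For large $j$, the class $\mathcal H_j$ contains every translate of any fixed near-minimizer in \eqref{huber}. Thus Step 2 succeeds with $v\le1/I(F)+\gamma/2$, and Step 3 stops with $n\le(1/I(F)+\gamma)p/b$.

On the exceptional event, Step 3 takes at most $Cj^2p/b$ observations, and Step 4 takes at most $C_Fjp/b$ on average. Steps 1 and 2 take at most $C_F(\log j)p/(jb)+3j^{11}p=o(p/b)$ on average. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix the errors. Lemma \ref{LA} covers $\mathcal A$. In $\mathcal B$ there are at most $J^3$ rounds, and each candidate is formed before the batches that check it are drawn. By Lemma \ref{Lcheck}(i), passing candidates with loss above $(1-\eta)b$ contribute at most $J^3e^{s/2}be^{-s}\le\eta b$ to the risk. Every other reported candidate has loss at most $(1-\eta)b$, and $\mathcal S(b/2,1)$ has conditional risk at most $(1-\eta)b$. Hence the risk is at most $b$. Finiteness of $\E N$ follows from Lemma \ref{Lsafe}.
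\end{proof}

The same count shows that in $\mathcal B$,
\begin{equation}\label{badpass}
\PP(\text{some candidate with loss above $b$ passes})\le\eta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper limit follows from Lemma \ref{LA}. Since $\E N$ does not depend on $(\beta_0,\beta)$, it remains to prove the general lower bound. We use the van Trees argument (Gill and Levit, 1995).

Assume $I(F)<\infty$. Restricting to $\beta_0=-\mu'\beta$ and changing coordinates, we may take $\mu=0$, $\beta_0=0$ and $\Sigma=\mathbb I$. Let $\pi$ be a smooth prior density supported in a ball, with $\mathcal J=\E\|\nabla\log\pi(\beta)\|^2<\infty$. Let $\hat c_n$ be the projection of the estimate onto that ball if $N'\le n$, and zero otherwise. Put $S_n=-\sum_{i\le n}X_i(f'/f)(\varepsilon_i)$. Integration by parts gives
\[
p=\E\big[(\hat c_n-\beta)'\{S_n+\nabla\log\pi(\beta)\}\big].
\]
By optional stopping we may replace $S_n$ by $S_{N'\wedge n}$. The Cauchy--Schwarz inequality and Wald's identity then give
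\[
p^2\le\E\|\hat c_n-\beta\|^2\,\{pI(F)\,\E N'+\mathcal J\}.
\]
Let $n\to\infty$, and then dilate $\pi$ so that $\mathcal J\to0$.
\end{proof}

\subsection{The list of candidates}

In this subsection $F$ satisfies the conditions of Theorem \ref{T3}, so its density $f$ is bounded. We take $p$ large in terms of $F$ and $K$, and assume
\[
1/J\le b\le1,\qquad p+2\le n\le J^2p.
\]
Translating the covariates only reparametrizes the intercept, so we may take $\mu=0$. By equivariance, we study the candidates at $\beta_0=0$, $\beta=0$. Let $\X$ be the $n\times(p+1)$ matrix with rows $(1,X_i')$, and let $P(w)=\prod_{i\le n}f(w_i)$. For $u=(u_0,u_1)\in\R\times\R^p$ put $\Gamma u=\Sigma^{1/2}u_1$, so that the loss of $u_1$ is $\|\Gamma u\|^2$. Set
\[
T=p(\log p)^{-1/2}.
\]

\begin{lemma}\label{LKL}
$\E\log\{P(\varepsilon)/Q(\varepsilon)\}\le T/2$.
\end{lemma}

\begin{proof}
Evaluating the Dirichlet integral gives $Q(w)\ge(n+1)^{-2h^2}\prod_iq_\pi(w_i)$ for every $\pi$. Let $\pi$ consist of the true cell probabilities. On a bounded cell,
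\[
\int f\log(f/q_\pi)\le\int f(f-q_\pi)/q_\pi,
\]
which is at most $1/h$ times the oscillation of $f$ on the cell. These cells contribute at most $C_F/h$ in total. The last cell has probability $\pi_0\le C_Fh^{-\delta}$, and $q_\pi\ge\pi_0\omega$ there. By the Cauchy--Schwarz inequality it contributes at most $\pi_0\log(1/\pi_0)+C_F\sqrt{\pi_0}$. The expectation is thus at most $2h^2\log(n+1)+C_Fn/\log p=o(T)$.
\end{proof}

The next lemma contains the two facts about flat priors that we need. We shall apply it conditionally on the covariates.

\begin{lemma}\label{Lorbit}
Let $\mathbb A$ be a matrix of full column rank. For a probability density $P_1$, write $\overline{P_1}(w)=\int P_1(w-\mathbb Au)\,du$. Let $w\sim P_1$, and given $w$ let $u$ have density $P_1(w-\mathbb Au)/\overline{P_1}(w)$. Then:
\begin{itemize}
\item[(i)] $w-\mathbb Au$ has the same law as $w$;
\item[(ii)] $\E[\overline{P_2}(w)/\overline{P_1}(w)]\le1$ for every probability density $P_2$.
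\end{itemize}
\end{lemma}

\begin{proof}
Up to a factor depending only on $\mathbb A$, $\overline{P_i}$ is the density under $P_i$ of the projection of $w$ onto the orthogonal complement of the range of $\mathbb A$. This gives $0<\overline{P_1}(w)<\infty$ almost surely, and it gives (ii). The joint density $P_1(w)P_1(w-\mathbb Au)/\overline{P_1}(w)$ is invariant under the volume-preserving map $(w,u)\mapsto(w-\mathbb Au,-u)$. This gives (i).
\end{proof}

Let $\nu$ and $\nu^Q$ have densities $P(\varepsilon-\X u)/\overline P(\varepsilon)$ and $Q(\varepsilon-\X u)/\overline Q(\varepsilon)$. Thus $\nu$ is the posterior for known $F$, and $\nu^Q$ is the histogram posterior. For the analysis only, take an independent standard Brownian motion $B_t$ in $\R^p$. For $t>0$ define
\begin{gather*}
Z_t(u)=\exp\{B_t'\Gamma u-t\|\Gamma u\|^2/2\},\qquad\Phi_t=\log\int Z_t\,d\nu,\\
d\nu_t=e^{-\Phi_t}Z_t\,d\nu,\qquad m_t=\int\Gamma u\,\nu_t(du).
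\end{gather*}
Let $\varphi$ be the standard normal density on $\R^p$. Then $\nu_t$ is the conditional law of $u$ in Lemma \ref{Lorbit} for the \emph{augmented model}
\begin{equation}\label{aug}
w=(\varepsilon,z),\qquad z=B_t/\sqrt t,\qquad\mathbb A=\begin{pmatrix}\X\\ \sqrt t\,\Gamma\end{pmatrix},\qquad P_1=P\otimes\varphi.
\end{equation}
In this model $\overline{P_1}(w)=\overline P(\varepsilon)\varphi(z)e^{\Phi_t}$.

\begin{lemma}\label{Lvar}
$\Var(\Phi_T)\le C_F\,n\log^2p$.
\end{lemma}

\begin{proof}
Since $\Var\log\varphi(z)=p/2$, it suffices to bound the variance of
\[
\Psi=\log\int\prod_if_i(w_i-a_i'u)\,du
\]
in the original model and in \eqref{aug} with $t=T$. Here $a_i'$ is the $i$th row of the matrix, and $f_i$ is either $f$ or the $N(0,1)$ density.

Let $\Psi_i$ be the same quantity without row $i$. Then $\Psi-\Psi_i\le\log\sup f_i\le C_F$. For a lower bound, choose a set $S$ of $p+1$ original rows other than $i$. Put $\zeta_i=w_i-a_i'\X_S^{-1}w_S$, which does not change when $w$ is translated along the range of the matrix. Lemma \ref{Lorbit}(ii), with $P_2(w)=\omega(\zeta_i)\prod_{l\ne i}f_l(w_l)$, gives $\E[\omega(\zeta_i)e^{\Psi_i-\Psi}]\le1$. Hence $\Psi_i-\Psi+\log\omega(\zeta_i)$ exceeds $x$ with probability at most $e^{-x}$, and
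\begin{equation}\label{incr}
\E(\Psi-\Psi_i)^2\le C_F+C\,\E\log^2(1+|\zeta_i|).
\end{equation}

For a unit vector $(v_0,v)\in\R^{p+1}$ and $0<x\le1/8$, we have $\PP(|v_0+v'X_1|\le x)\le Cx^{2/3}$. This follows from the density bound if $\|v\|\ge x^{1/3}$, and from Chebyshev's inequality otherwise. The norm of the $l$th column of $\X_S^{-1}$ is the reciprocal of the distance from the $l$th row of $\X_S$ to the span of the other rows. It follows that $\E\|\X_S^{-1}\|^{1/2}\le Cp$. Now
\[
1+|\zeta_i|\le(1+|w_i|)(1+\|a_i\|)(1+\|\X_S^{-1}\|)(1+\|w_S\|).
\]
We may assume $\delta\le1/2$. Each factor then has $\delta$th moment at most $C_Fp$, so its logarithm has second moment at most $C_F\log^2p$. Thus \eqref{incr} is at most $C_F\log^2p$.

With only the rows in $S$, $\Psi$ equals $-\log|\det\X_S|$, which is square integrable. Adding rows one at a time and using the bound just proved shows that $\Psi$ is square integrable. The Efron--Stein inequality, $\Var\Psi\le\sum_i\E(\Psi-\Psi_i)^2$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1), completes the proof.
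\end{proof}

\begin{lemma}\label{Llist}
Suppose that some oracle estimator from $n$ observations satisfies
\begin{equation}\label{weak}
\PP\{\ell\le(1+\eta)b\}\ge\eta/2\qquad\text{for all }\beta_0,\beta.
\end{equation}
Then, with probability at least $1-CJ^{-3}$, one of the candidates generated from these $n$ observations in Step 1 of $\mathcal B$ has loss at most $(1+5\eta)b$.
\end{lemma}

\begin{proof}
\emph{Step 1: an equivariant estimator.} Let $\hat u_{\rm LS}$ be the least squares estimate of $(\beta_0,\beta)$, and let $U$ be uniform on a large ball in $\R^{p+1}$. Apply the given estimator to the responses $Y+\X(U-\hat u_{\rm LS})$, and subtract the slope part of $U-\hat u_{\rm LS}$ from the result. This defines a randomized equivariant estimator $\hat c$. Given the data, the total variation distance between the laws of $U-\hat u_{\rm LS}$ and $U$ tends to zero as the radius grows. So for a large radius, $\hat u=(0,\hat c)$ satisfies $\PP\{\|\Gamma\hat u\|^2\le(1+\eta)b\}\ge\eta/3$.

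\emph{Step 2: the mean of $\Phi_T$.} Condition on $U$, and apply Lemma \ref{Lorbit}(ii) in \eqref{aug} with $t=T$ and
\[
P_2(\varepsilon,z)=P(\varepsilon)\,\varphi\big(z-\sqrt T\,\Gamma\hat u(\varepsilon)\big).
\]
By equivariance, the argument of $\varphi$ is unchanged by translations along the range of $\mathbb A$. We obtain $\E[Z_T(\hat u)e^{-\Phi_T}]\le1$. Hence $\Phi_T\ge\log Z_T(\hat u)-\log(12/\eta)$ outside an event of probability $\eta/12$. Also, $B_T'\Gamma\hat u\ge0$ has conditional probability at least $1/2$ given $\hat u$. Therefore
\[
\PP\{\Phi_T\ge-T(1+\eta)b/2-\log(12/\eta)\}\ge\eta/12.
\]
By Chebyshev's inequality, $\E\Phi_T$ is at least this level minus $(12\Var(\Phi_T)/\eta)^{1/2}$. Since $T\eta b\ge p/\log p$, Lemma \ref{Lvar} gives
\begin{equation}\label{mean}
-2\,\E\Phi_T\le T(1+2\eta)b.
\end{equation}

\emph{Step 3: the means $m_t$.} The function $(t,x)\mapsto\int\exp\{x'\Gamma u-t\|\Gamma u\|^2/2\}\,\nu(du)$ is smooth for $t>0$ and solves the backward heat equation. It\^o's formula gives
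\begin{equation}\label{ito}
d\Phi_t=m_t'\,dB_t-\tfrac12\|m_t\|^2dt.
\end{equation}
By Lemma \ref{Lorbit}(i), $B_t-t\Gamma u$ has the law of $B_t$ when $u\sim\nu_t$. So $\E\|m_t\|^2\le4p/t$, and the stochastic integral is a square integrable martingale on $[1,T]$. Since $\E e^{\Phi_t}=1$, we have $\E\Phi_t\le0$ and $\E\Phi_t^+\le1$. From \eqref{mean} and \eqref{ito},
\begin{equation}\label{means}
\int_1^T\E\|m_t\|^2dt\le T(1+2\eta)b,\qquad\E\Phi_t^-\le T+1\quad(1\le t\le T).
\end{equation}
Moreover,
\[
\int_1^T\|m_t\|^2dt=2\Phi_1-2\Phi_T+2\int_1^Tm_t'\,dB_t.
\]
Here $\PP(\Phi_1>\log p)\le1/p$, and the last integral has variance at most $2T$. By \eqref{mean}, Lemma \ref{Lvar} and Chebyshev's inequality,
\begin{equation}\label{path}
\frac1{T-1}\int_1^T\|m_t\|^2dt\le(1+3\eta)b
\end{equation}
with probability at least $1-p^{-1/2}$.

Let $\tau$ be independent and uniform on $[1,T]$. When \eqref{path} holds, Markov's inequality shows that $\|m_t\|^2\le(1+4\eta)b$ on a fraction at least $\eta/2$ of this interval. So, outside a set of data $(\X,\varepsilon)$ of probability $2p^{-1/2}$,
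\begin{equation}\label{cond}
\PP\{\|m_\tau\|^2\le(1+4\eta)b\mid\X,\varepsilon\}\ge\eta/4.
\end{equation}

\emph{Step 4: averages of draws.} Given the data, $B$ and $\tau$, draw $u^1,\dots,u^k$ independently from $\nu_\tau$, and let $\bar u$ be their average. Translating $w$ by $-\mathbb Au$ changes $m_t$ to $m_t-\Gamma u$. By Lemma \ref{Lorbit}(i), $m_\tau-\Gamma u^1$ therefore has the law of $m_\tau$. With \eqref{means},
\[
\E\|\Gamma\bar u-m_\tau\|^2=\E\|m_\tau\|^2/k\le2/k.
\]
Hence $\|\Gamma\bar u-m_\tau\|>\eta\sqrt b/3$ has probability at most $18/(k\eta^2b)\le18J^{-12}$.

Let $\rho=d\nu_\tau/d\nu^Q$. The value $\rho(u)$ is obtained by evaluating
\[
\frac{P_1(w)}{\overline{P_1}(w)}\cdot\frac{\overline Q(\varepsilon)}{Q(\varepsilon)}=e^{-\Phi_\tau}\,\frac{P(\varepsilon)}{Q(\varepsilon)}\,\frac{\overline Q(\varepsilon)}{\overline P(\varepsilon)}
\]
at $w-\mathbb Au$ in place of $w$. By Lemma \ref{Lorbit}(i), $\rho(u^1)$ has the law of the displayed variable. A nonnegative variable with mean at most one has $\E\log^+\le1$. This applies to $Q/P$ and, by Lemma \ref{Lorbit}(ii), to $\overline Q/\overline P$. Using \eqref{means} and Lemma \ref{LKL}, we get
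\[
\E\log^+\rho(u^1)\le(T+1)+(T/2+1)+1\le2T.
\]
With $\kappa=J^{12}kT$, the event $\prod_l\rho(u^l)>e^\kappa$ thus has probability at most $2J^{-12}$.

\emph{Step 5: change of measure.} The two exceptional events in Step 4 have total probability at most $20\eta J^{-3}$. Their conditional probability given the data is therefore at most $\eta/8$, outside a set of data of probability $160J^{-3}$. Combining this with \eqref{cond}, we have, outside a set of data of probability $CJ^{-3}$,
\[
\frac\eta8\le\PP\Big\{\|\Gamma\bar u\|^2\le(1+5\eta)b,\ \prod_l\rho(u^l)\le e^\kappa\ \Big|\ \X,\varepsilon\Big\}\le e^\kappa\,(\nu^Q)^{\otimes k}\big\{\|\Gamma\bar u\|^2\le(1+5\eta)b\big\}.
\]
For such data, each candidate succeeds independently with probability at least $\eta e^{-\kappa}/8$. There are $\lfloor e^{s/2}\rfloor$ candidates, and $\kappa=J^{43}T=o(s)$ by the choice of $J$. So all of them fail with conditional probability at most $\exp(-e^{s/4})$.
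\end{proof}

\subsection{Proofs of Theorems \ref{T3} and \ref{T4}}

\begin{proof}[Proof of Theorem \ref{T3}]
First consider a sequence along which $p\to\infty$ and $\mathcal B$ is used. Let $n^\dagger$ be the least $n$ for which some oracle estimator satisfies \eqref{weak}. Markov's inequality gives $n^\dagger\le n^*$. For fixed $\alpha$ we eventually have $n^\dagger\le n_\alpha$. By \eqref{crude}, $n^\dagger\le C_Fp/b\le C_FJp$.

We also have $n^\dagger>p$. Indeed, with at most $p$ observations the likelihood is constant along a line on which the slope varies. Under the uniform prior on a growing ball, the probability in \eqref{weak} then tends to zero.

The sample sizes at which the rounds begin are nonrandom. Consider the first round with $n\ge n^\dagger$. It has $n\le n^\dagger+4p/J\le J^2p$. We regard its candidates and batches as generated whether or not the procedure has stopped earlier. By Lemma \ref{Llist}, with probability at least $1-CJ^{-3}$ there is a candidate $c$ with $\ell(c)\le(1+5\eta)b$. Condition on the first such candidate, and follow it through Steps 2 and 3.

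Since $\E\psi_J'(e_1)\to1$, averaging the bias bound in \eqref{taylor} over the errors gives $\theta'\Sigma\,\E g\ge c_1\ell(c)$ for large $J$, where $c_1>0$ depends only on $K$. Also $\Var(\theta'\Sigma g)\le CJ^3/p$ and $\E[g'\Sigma g]\le CJ^3$. So with probability at least $1-CJ^{-3}$,
\[
\theta'\Sigma g\ge c_1\ell(c)-J^{-2}\qquad\text{and}\qquad g'\Sigma g\le J^6.
\]
We have $\lambda=J\eta$ and $\lambda^2J^6=\lambda J^{-2}\le\eta b$. On this event, for large $J$,
\[
\ell(c+\lambda g)=\ell(c)-2\lambda\theta'\Sigma g+\lambda^2g'\Sigma g\le(1-2c_1J\eta)(1+5\eta)b+3\eta b\le(1-3\eta)b.
\]
By Lemma \ref{Lcheck}(ii), the updated candidate passes with probability at least $1-e^{-s}$. Thus, outside an event of probability $CJ^{-3}$, the procedure stops inside the loop with $N\le n^\dagger+8p/J$. On the exceptional event, the loop takes at most $2J^2p$ observations, and the conservative rule takes at most $C_FJp$ on average. With \eqref{badpass}, this gives
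\begin{equation}\label{final}
\E[N-n^\dagger]^+=o(p),\qquad\PP\{N\le n^\dagger+8p/J,\ \ell(\hat\beta)\le b\}\to1.
\end{equation}

(a) Here $\mathcal B$ is eventually used. The bound on $\E N/n^*$ follows from \eqref{final} and $p<n^\dagger\le n^*$.

The procedure truncated at a fixed sample size is an estimator, and the probabilities in \eqref{final} do not depend on $(\beta_0,\beta)$. Hence $n^\dagger\le n_\alpha\le n^\dagger+8p/J$ eventually. For the same reason, minimality of $n^\dagger$ gives $\PP\{N<n^\dagger,\ \ell(\hat\beta)\le b\}<\eta/2$, so $\PP(N<n^\dagger)\to0$. Together with \eqref{final}, this proves $\E|N/n_\alpha-1|\to0$.

(b) The lower limit follows from the lower bound in Theorem \ref{T2}. Along a subsequence on which $\mathcal A$ is used, the upper limit follows from Lemma \ref{LA}.

Along a subsequence on which $\mathcal B$ is used, $b\to0$ forces $p\to\infty$. Fix $\gamma\in(0,1)$, and consider $\mathcal A$ run with the target $(1-\gamma)b$. Its loss is at most $b$ with probability at least $\gamma$. By Lemma \ref{LA}, with probability tending to one it stops within
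\[
\frac{(1/I(F)+2\gamma)\,p}{(1-\gamma)\,b}
\]
observations. So $n^\dagger$ is eventually at most this number. Apply \eqref{final} and let $\gamma\to0$.

(c) Every subsequence has a further subsequence to which (a) or (b) applies. In the second case use $n^*\ge p/(bI(F))$, from Theorem \ref{T2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let the $\xi_i$ be i.i.d.\ $N(0,1)$, and run the procedure on the data $(X_i,\xi_i)$. There are $n$, $R$ and a finite set $\mathcal V$ such that the event
\[
\{N\le n,\ \|\hat\beta\|\le R,\ v'X_i\in\mathcal V\text{ for all }i\le n\}
\]
has probability $q>0$. Now take $\beta_0=0$, $\beta=tv$ and $\varepsilon_i=\xi_i-tU_i$, where the $U_i$ are independent and uniform on $\mathcal V$. Then $Y_i=\xi_i$ whenever $U_i=v'X_i$. Given the displayed event, this happens for all $i\le n$ with probability $|\mathcal V|^{-n}$. For large $t$ the mean squared error is therefore at least $q|\mathcal V|^{-n}(t\|v\|-R)^2$, which tends to infinity.
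\end{proof}

\section{Concluding Remarks}\label{S5}

Under condition (A), a prescribed risk for regression slopes can be guaranteed with no model for the errors, because the randomness of the covariates is enough to verify the accuracy of an estimate. For i.i.d.\ errors with finite Fisher information and a fractional moment, the guarantee costs nothing to first order, in any dimension, relative to the best fixed sample size for a known error law.

The results have several limits. The efficiency statements hold for each fixed $F$ and are not uniform in $F$. When $b$ does not tend to zero, we prove optimality relative to $n^*$ and $n_\alpha$. We do not rule out a smaller expected sample size for a sequential oracle that balances losses well above $b$ against losses well below it. The tuning constants were chosen to shorten the proofs and are far too conservative for practical use, so we report no simulations. The branch $\mathcal B$ also examines $e^{o(p)}$ candidates and needs exact posterior draws. It remains open for which error laws the threshold can be reached in polynomial time, and what the second-order cost of not knowing $F$ is.

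\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.} 116, 5451--5460.
\item Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci.} 110, 14563--14568.
\item Bellec, P. C. and Koriyama, T. (2025). Error estimation and adaptive tuning for unregularized robust M-estimator. \emph{J. Mach. Learn. Res.} 26(16), 1--40.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
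\item Chow, Y. S. and Martinsek, A. T. (1982). Bounded regret of a sequential procedure for estimation of the mean. \emph{Ann. Statist.} 10, 909--914.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 935--969.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110, 14557--14562.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
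\item Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hall, P. (1983). Sequential estimation saving sampling operations. \emph{J. Roy. Statist. Soc. B} 45, 219--223.
\item Hu, J. and Zhuang, Y. (2022). A broad and general sequential sampling scheme. arXiv:2207.07283.
\item Hu, J., Zhuang, Y. and Zhao, S. (2023). A sequential learning procedure with applications to online sales examination. arXiv:2311.02273.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.
\item Mukhopadhyay, N. (1974). Sequential estimation of regression parameters in Gauss--Markoff setup. \emph{J. Indian Statist. Assoc.} 12, 39--43.
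\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
\item Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1, 187--195.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\item Venkat, K. and Weissman, T. (2012). Pointwise relations between information and estimation in Gaussian noise. \emph{IEEE Trans. Inform. Theory} 58, 6264--6281.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
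\end{list}

\end{document}
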